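# On the sharp dimension exponents for the efficiency and normality of maximum depth estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** The halfspace median and the maximum projection depth estimators are affine equivariant and highly robust. Their limit distribution, the minimizer of the supremum of a Gaussian process with drift, has no known closed form. This paper studies its dependence on the dimension $d$. For a fixed normal scale mixture and a fixed univariate influence function of bounded variation, the limit is a normal vector with length of order $\sqrt d$ plus an independent remainder whose mean square is at most a power of $\log d$. For the halfspace and projection medians at the normal model, the loss of asymptotic efficiency is therefore $d^{-1+o(1)}$, and the total variation distance from the limit distribution of the sample mean is $d^{-1/2+o(1)}$. Both exponents are exact. For normal samples of size $n\geqslant d^5$ with $d$ large, these medians and the Zuo–Lai estimator with a fixed weight function lie within Mahalanobis distance $O_p((\log d)^{A}/\sqrt n)$ of the sample mean, for a constant $A$. Their distributions merge with that of the mean in total variation when $d\to\infty$ and $n/(d^3\log^8d)\to\infty$.

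**Keywords:** data depth, maximum depth estimator, halfspace median, projection median, efficiency, total variation, Gaussian field

## 1 Introduction

The price of the robustness of the univariate median is known exactly: its asymptotic efficiency at the normal model is $2/\pi$. The price is also known for the spatial median in $\mathbb R^d$, whose efficiency is $1-1/(2d)+O(d^{-2})$ (see [1]). The spatial median, however, is not affine equivariant.

Data depth supplies medians that are. The leading examples are the halfspace median [2, 3] and the projection median [4, 5], with simulated efficiencies of about 76% and 78% at the bivariate normal model (see [6]). Zuo and Lai [6] attributed the latter figure to the univariate median used in each projection. They replaced it by a depth weighted mean, kept the high breakdown point, and observed efficiencies of 96% to 97% that increased over $d=2,3,4$.

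These figures come from simulation because the limit distribution is hard to work with. It was found by Nolan [7], Bai and He [8] and Massé [9] for the halfspace median, and in [5, 6] for projection depth. It is the law of the best uniform linear approximation to a Gaussian process on the sphere. Later work gives error bounds $C\sqrt{d/n}$ for depth estimators [10–12], but the constants are too crude to measure efficiency. Minsker and Yao [13] obtain a normal limit by changing the estimator, applying halfspace depth to means of growing subsamples. The question behind [6] thus remains: how much efficiency does a maximum depth estimator lose in dimension $d$, and how far is its distribution from that of the mean?

This paper answers the question up to logarithmic factors. At a normal scale mixture, the limit splits into a normal vector and an independent remainder $W_d$. The elementary bound on $\|W_d\|$ has order $\sqrt d$, the same as the normal part. First order efficiency requires $o(\sqrt d)$, and our total variation comparison requires $o(d^{1/4})$. We prove that
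$$E\|W_d\|^2\leqslant C(\log d)^A$$
for every fixed mixing law and every fixed influence function of bounded variation. For the two medians $E\|W_d\|^2$ is also bounded away from zero. Up to logarithms, they therefore lose no more efficiency at the normal model than the spatial median does. For normal data we also prove a finite sample version.

The proof treats the limit process as a spherical spin glass and uses three ideas from that subject. Eldan [14] observed that conditioning on the maximizer is a convex constraint on the disorder. Chatterjee [15] related the variance of a maximum to the motion of the maximizer under noise, and exploited log-convexity in the noise level. Subag [16] gained concentration by averaging over nearly orthogonal points; see also Huang and Sellke [17]. Here the maximum has order $\sqrt d$ and must be controlled to within about $1/\sqrt d$, in all directions at once, for processes that need not be differentiable. The lower tail inequality of Lemma 5 provides this precision.

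Section 2 defines the estimators and their limit. Section 3 contains the preliminary lemmas and the two main theorems. Section 4 draws the consequences for efficiency, and Section 5 records what is left open. Proofs are in the Appendix.

## 2 Maximum depth estimators and their limit distribution

### 2.1 Depth, outlyingness and the estimators

Let $X^n=\{X_1,\dots,X_n\}\subset\mathbb R^d$, and let $F_{nu}$ be the empirical distribution function of $u'X_1,\dots,u'X_n$. The halfspace depth and the outlyingness of a point $x$ are
$$\mathrm{HD}(x,X^n)=\inf_{u\in S^{d-1}}\frac1n\#\{i:u'X_i\geqslant u'x\},\tag{1}$$
$$O(x,X^n)=\sup_{u\in S^{d-1}}\frac{u'x-\mu(F_{nu})}{\sigma(F_{nu})},\tag{2}$$
where $\mu$ and $\sigma$ are affine equivariant univariate location and scale functionals. The halfspace median maximizes (1). A maximum projection depth estimator maximizes $1/(1+O(x,X^n))$. In either case the maximizers form a convex set, and $T_n$ denotes its centroid.

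The choice $(\mu,\sigma)=(\mathrm{Med},\mathrm{MAD})$ gives the projection median. The estimator of [6] takes for $\mu$ the projection depth weighted mean (PWM), in which a point $y$ has weight $w(1/(1+|y-\mathrm{Med}|/\mathrm{MAD}))$.

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. For a function $f$ on the line or the sphere, put $\omega_f(\delta)=\sup_{\|x-y\|\leqslant\delta}|f(x)-f(y)|$. The finite sample theorem uses the following condition.

**Assumption A1.** $\sigma(\Phi)>0$, and there are constants $C,\delta_0>0$ and an odd function $\psi$ of bounded variation such that
$$|\sigma(F)-\sigma(\Phi)|\leqslant C\delta,\qquad\Big|\mu(F)-\int\psi\,dF\Big|\leqslant C\big(\delta^2+\omega_{F-\Phi}(\delta)\big)\tag{3}$$
for every distribution function $F$ with $\|F-\Phi\|_\infty\leqslant\delta\leqslant\delta_0$.

**Lemma 1.** *Assumption A1 holds for* $(\mathrm{Med},\mathrm{MAD})$, *with $\psi=\mathrm{sign}/(2\varphi(0))$. It holds for* $(\mathrm{PWM},\mathrm{MAD})$ *if $w(0)=0$, $w>0$ on $(0,1]$, and $w$ has a Lipschitz derivative.*

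This covers the weight functions in Display (13) of [6] with fixed positive tuning constants.

### 2.2 The limit distribution and its decomposition

Let $X=\theta+\Sigma^{1/2}\rho N$, where $\Sigma$ is positive definite, $N\sim N_d(0,I)$, and $\rho>0$ is independent of $N$. This family includes the normal, $t$ and Cauchy models. By equivariance we take $\theta=0$ and $\Sigma=I$ unless stated otherwise.

Let $\psi$ be the influence function of $\mu$ at the law of $\rho N_1$, whose density we call $f_0$. For both medians, take $\psi=\mathrm{sign}/(2f_0(0))$, assuming $E\rho^{-1}<\infty$. Let $Z$ be the centered Gaussian process on $S^{d-1}$ with covariance $E\psi(u'X)\psi(v'X)$, and define
$$L_d=\arg\min_{x\in\mathbb R^d}\ \max_{u\in S^{d-1}}\big(u'x-Z(u)\big),\tag{4}$$
again taking the centroid if needed.

For fixed $d$, and under regularity conditions met by the normal and $t$ models, $\sqrt n\,T_n$ converges in law to $L_d$; see [7–9], [5] and [6, Theorem 2]. These limit theorems serve only to interpret $L_d$. No proof below uses them.

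Let $h_k$ be the orthonormal Hermite polynomials. For odd bounded $\psi$, Mehler's formula gives
$$E\psi(u'X)\psi(v'X)=\sum_{k\ \mathrm{odd}}\gamma_k(u'v)^k,\qquad\gamma_k=E\big\{E[\psi(\rho N_1)h_k(N_1)\mid\rho]^2\big\}.\tag{5}$$

**Assumption A2.** The function $\psi$ is odd and of bounded variation, and $\gamma_1>0$. Neither $\psi$ nor the law of $\rho$ depends on $d$.

Put $\Gamma(q)=\sum_{k\geqslant3}\gamma_kq^k$. A bounded nonzero function is not linear, so $\Gamma(1)>0$. We may write $Z(u)=\sqrt{\gamma_1}\,u'\xi-R(u)$, where $\xi\sim N_d(0,I)$ and $R$ is an independent centered Gaussian field with covariance $\Gamma(u'v)$. The field $R$ is odd, and it has continuous paths by (24) below. Then
$$L_d=\sqrt{\gamma_1}\,\xi+W_d,\qquad W_d=\arg\min_x\max_u\big(u'x+R(u)\big).\tag{6}$$
The remainder $W_d$ is spherically distributed and independent of $\xi$.

## 3 Asymptotics in high dimension

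### 3.1 Preliminary lemmas

The vector $W_d$ is short if every direction has a positive inner product, not too small, with some point at which $R$ is nearly maximal. To find such points we restrict $R$ to subspheres, and so we need a wider class of fields.

Let $d\geqslant4$, and let $H$ be a continuous centered Gaussian field on $S^{d-1}$ with covariance $K(u'v)$. By Schoenberg's theorem [18], $K=\sum_{k\geqslant0}b_kG_k$ with $b_k\geqslant0$. Here $G_k$ is the Gegenbauer polynomial of degree $k$ for $S^{d-1}$, normalized by $G_k(1)=1$. Put
$$M=\max H,\qquad\bar M=EM,\qquad V=\mathrm{Var}\,M.$$

**Assumption A3.** For some $B\geqslant1$ and $\tau\in[1/d,1]$, and all $q\in[-1,1]$,
$$\begin{gathered}K(1)\leqslant B,\qquad\bar M\leqslant B\sqrt d,\qquad1-q\leqslant B\big(K(1)-K(q)\big),\\ b_0\leqslant B\tau^2,\qquad b_1\leqslant B\tau,\qquad b_2\leqslant B\tau.\end{gathered}\tag{7}$$

In Lemmas 2–5 all constants depend only on $B$. The letter $z$ denotes a fixed unit vector, and $\Psi$ denotes any nondecreasing convex Lipschitz function on $\mathbb R$.

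**Lemma 2.** *Under Assumption A3:*

(i) *for all $s\in\mathbb R$, $E\Psi(\max_u[H(u)+sz'u])\leqslant E\Psi((1+Bs^2/d)M)$;*

(ii) *if $h$ is odd with Lipschitz constant $s$, then $E\max_u[H(u)+h(z'u)]\leqslant\bar M+B^2s^2/\sqrt d$.*

The increments of $H$ are nondegenerate, so its maximizer $U$ is almost surely unique [19, Lemma 2.6]. With an independent copy $H^*$, put
$$H^t=e^{-t}H+\sqrt{1-e^{-2t}}\,H^*.$$
Let $M_t$ and $U_t$ be the maximum and the maximizer of $H^t$, and let $Q_t=U'U_t$.

**Lemma 3.** *Under Assumption A3, $M$ has a log-concave law. Moreover, there is a function $m=\sum_{k\geqslant1}\alpha_kG_k$, with $\alpha_k\geqslant0$, $\sum_k\alpha_k=\bar M$ and $\alpha_1,\alpha_2\leqslant C\tau\sqrt d$, such that for all $t\geqslant0$ and all continuous $h$,*
$$E\Psi\big(M_t+h(Q_t)-e^{-t}m(Q_t)\big)\leqslant E\Psi\Big(\max_u[H(u)+h(z'u)]\Big).\tag{8}$$

The two lemmas imply that very little noise sends the maximizer to a nearly orthogonal position.

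**Lemma 4.** *There are $A\geqslant3$, $\tau_0>0$ and $C$ with the following property. If Assumption A3 holds and*
$$(\log d)^A/d\leqslant\tau\leqslant\tau_0,\tag{9}$$
*then $V\leqslant C\tau$, and $P(|Q_t|>\sqrt\tau)\leqslant Cd^{-2}$ for all $t\geqslant\tau$.*

**Lemma 5.** *Under the conditions of Lemma 4, $EK(Q_t)\leqslant C\tau^2$ for $t\geqslant\tau$, and*
$$P\big(M\leqslant\bar M-C\tau(\sqrt d+y)\big)\leqslant e^{-y^2},\qquad y\geqslant0.\tag{10}$$

**Remark 1.** (i) Lemma 4 alone gives $EK(Q_t)=O(\tau^{3/2})$, which is too weak for the sharp exponent. Lemma 5 uses a cancellation between positive and negative values of $Q_t$. (ii) With the smallest $\tau$ in (9), Display (10) says that losing a fixed fraction of $\bar M$ has probability at most $\exp(-d^{3-o(1)})$. For smooth spherical spin glasses without external field, a speed of order at least $d^2$ is obtained in [17]. (iii) For pure $p$-spin models with $p\geqslant3$, the exact fluctuations of $M$ were found by Subag and Zeitouni [20].

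We return to $R$. Given $\tau\leqslant1/4$, fix a $\tau^2$-net $\mathcal S$ of $S^{d-1}$ with at most $(3/\tau^2)^d$ points. For a bounded function $f$ on the sphere, set
$$\Delta(f)=\max_{u\in\mathcal S}f(u)-\min_{z\in\mathcal S}\max_{u\in\mathcal S_z}f(u),\qquad\mathcal S_z=\{u\in\mathcal S:u'z\geqslant\sqrt\tau/2\}.\tag{11}$$
If $z\in\mathcal S$ is within $\tau^2$ of $x/\|x\|$, then $u'x\geqslant\sqrt\tau\|x\|/4$ for all $u\in\mathcal S_z$. Hence, for every $x$,
$$\sup_u\big(u'x+f(u)\big)\geqslant\sup f+\frac{\sqrt\tau}4\|x\|-\Delta(f)-\omega_f(\tau^2).\tag{12}$$

**Lemma 6.** *Under Assumption A2 there are $A$, $\tau_0$ and $C$ such that, for $d\geqslant5$ and $\tau$ satisfying (9),*
$$E\big[\Delta(R)+\omega_R(\tau^2)\big]^2\leqslant C\tau^2d\log(1/\tau).$$

### 3.2 The size of the remainder

Write $d_{\rm TV}$ for the total variation distance between the laws of two random vectors.

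**Theorem 1.** *Under Assumption A2 there are constants $A$ and $C$, depending only on $\psi$ and the law of $\rho$, such that for all $d\geqslant2$,*
$$\frac{3\gamma_3d}{d+2}\leqslant E\|L_d\|^2-\gamma_1d=E\|W_d\|^2\leqslant C(\log d)^A,\tag{13}$$
$$d_{\rm TV}\big(L_d,\sqrt{\gamma_1}\,\xi\big)\leqslant\frac{C(\log d)^A}{\sqrt d}.\tag{14}$$
*If $\gamma_3>0$, the distance in (14) is at least $c/\sqrt d$ for some $c>0$ not depending on $d$.*

Theorem 1 concerns the limit $n\to\infty$ at each fixed $d$. The next theorem concerns the estimator itself.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent $N_d(\theta,\Sigma)$ vectors. Let $T_n$ be the halfspace median, or a maximum projection depth estimator with fixed $(\mu,\sigma)$ satisfying Assumption A1. There are constants $A$, $C$ and $\tau_0$, depending only on the choice of estimator, such that the following holds whenever $d\geqslant5$ and*
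$$\tau:=\max\big\{(\log d)^A/d,\ (d/n)^{1/4}\big\}\leqslant\tau_0.$$
*For all $y>0$,*
$$P\Big(\sqrt n\,\|\Sigma^{-1/2}(T_n-\bar X_n)\|>y\sqrt{\tau d}\,\log(1/\tau)\Big)\leqslant C/y+e^{-d},\tag{15}$$
*and*
$$d_{\rm TV}(T_n,\bar X_n)\leqslant C\sqrt\tau\,d^{1/4}\log(1/\tau).\tag{16}$$
*Display (15) remains true if $T_n$ is computed after at most $\tau\sqrt{nd}$ observations have been replaced arbitrarily, with $\bar X_n$ still the mean of the original sample.*

**Remark 2.** (i) For $n\geqslant d^5$, the factor $\sqrt{\tau d}\log(1/\tau)$ in (15) is at most a power of $\log d$. In comparison, $\sqrt n\|\Sigma^{-1/2}(\bar X_n-\theta)\|$ has order $\sqrt d$. (ii) The bound (16) tends to zero if $d\to\infty$ and $n/(d^3\log^8d)\to\infty$. In that range the law $N_d(\theta,\Sigma/n)$ approximates the law of $T_n$ uniformly over all Borel sets. (iii) The proof uses (3) only at $F=F_{nu}$, with $\delta$ of order $\sqrt{d/n}$. It therefore also covers the modified scale $\mathrm{MAD}_k$, $k\leqslant d$, used in [6] to raise the breakdown point, since this modification moves a quantile level by only $O(d/n)$.

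## 4 Efficiency of maximum depth estimators

### 4.1 The halfspace and projection medians

For $\psi=\mathrm{sign}/(2f_0(0))$, the covariance (5) equals $\gamma_1\arcsin(u'v)$ with $\gamma_1=(E\rho^{-1})^{-2}$. Hence $\gamma_3=\gamma_1/6$. At the normal model $\gamma_1=1$, and the asymptotic efficiency relative to the mean is $\mathrm{eff}_d=d/E\|L_d\|^2$. Theorem 1 gives the following at once.

**Corollary 1.** *For the halfspace and projection medians at the normal model, there are absolute positive constants $A$, $c$ and $C$ such that for all $d\geqslant2$,*
$$\frac1{2d+5}\leqslant1-\mathrm{eff}_d\leqslant\frac{C(\log d)^A}d,\qquad\frac c{\sqrt d}\leqslant d_{\rm TV}(L_d,\xi)\leqslant\frac{C(\log d)^A}{\sqrt d}.\tag{17}$$

Assumption A1 forces $\gamma_1=1$ at the normal model, as shown in the proof of Theorem 2. The upper bounds in (17) therefore hold for the PWM estimator too, with constants depending on $w$. At this model, replacing Med by PWM can raise the efficiency by at most $d^{-1+o(1)}$.

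### 4.2 Heavy-tailed models

Away from the normal model, the choice of $\mu$ matters at first order, because $E\|L_d\|^2/d\to\gamma_1$. Suppose $E\rho^{-2}<\infty$. A natural benchmark is $d/E\rho^{-2}$, the Cramér–Rao bound when the scale $\rho$ of each observation is also observed. Table 1 gives the exact limits for the two medians.

**Table 1** Asymptotic efficiency of the halfspace and projection medians as $d\to\infty$

| Model | Normal | $t(3)$ | Cauchy |
|---|---|---|---|
| Relative to $\bar X_n$ | $1$ | $8/\pi$ | $\infty$ |
| Relative to the benchmark | $1$ | $8/(3\pi)$ | $2/\pi$ |

Call $\psi$ normalized if $\int f_0\,d\psi=1$. This is the usual constraint that translation equivariance places on an influence function.

**Corollary 2.** *Suppose $E\rho^{-2}<\infty$. Every normalized $\psi$ satisfying Assumption A2 has $\lim_dE\|L_d\|^2/d\geqslant1/E\rho^{-2}$. If $\psi$ is the normalized multiple of $y/(y^2+h^2)$, then*
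$$\lim_{h\downarrow0}\lim_{d\to\infty}E\|L_d\|^2/d=1/E\rho^{-2}.$$

Thus one family of scores, the Cauchy scores with a small scale, approaches the benchmark at each of these light- and heavy-tailed models.

## 5 Concluding remarks

For fixed scores at normal scale mixtures, the nonlinear part of the limit (4) adds at most a power of $\log d$ to a mean squared error of order $d$. For the two medians this determines the exponents of $d$ in (17).

Several matters remain open. We do not remove the logarithms, and our constants give no numerical information for small $d$. We do not claim that the sample sizes in Remark 2 are the smallest possible. Scores that change with $d$, such as the tuning used in the normal simulations of [6], are not covered.

## Appendix

The inequalities of Slepian, Sudakov–Fernique and Dudley, and Gaussian concentration, are used in their standard forms [21]. We also use four published facts.

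**(F1)** (Hargé [22].) Let $Y$ have a log-concave density with respect to the law of a finite-dimensional centered Gaussian vector $Y_0$. Then $E\Lambda(Y-EY)\leqslant E\Lambda(Y_0)$ for every convex $\Lambda$.

**(F2)** ([23, Lemma 5.7].) A real log-concave variable $Y$ satisfies $P(|Y-EY|>y\sqrt{\mathrm{Var}\,Y})\leqslant e^{1-y}$.

**(F3)** (Chatterjee [15].) In the notation of Subsection 3.1, $V=\int_0^\infty e^{-t}EK(Q_t)\,dt$. The identity is stated for finite index sets. It passes to the sphere along increasing finite sets with dense union, since the maximizers are unique.

**(F4)** (See [25, Chapter 3].) Let $P_n$ be the empirical measure. For a class of sets of VC dimension $D$, each of probability at most $p$,
$$E\sup\sqrt n\,|P_n-P|\leqslant C\sqrt{Dp\log(e/p)}+CD\log(e/p)/\sqrt n.$$

*Proof of Lemma 1.* Let $g=F-\Phi$, $a=\mathrm{Med}(F)$, $b=\mathrm{MAD}(F)$ and $b_*=\mathrm{MAD}(\Phi)$. From $F(a-)\leqslant1/2\leqslant F(a)$ we get $|a|\leqslant C\delta$, and then
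$$\varphi(0)a=-g(0)+O(\delta^2+\omega_g(\delta)).$$
Also $\int\mathrm{sign}\,dF=-g(0)-g(0-)$. This proves the expansion of Med. The distribution function of $|Y-a|$, $Y\sim F$, is within $C\delta$ of $2\Phi-1$ on $[0,\infty)$, so $|b-b_*|\leqslant C\delta$.

For PWM, put $\pi(y)=w(1/(1+|y|))$ and $\chi(y)=y\pi(y)$. Then
$$\mu(F)=a+b\,\frac{\int\chi((y-a)/b)\,dF(y)}{\int\pi((y-a)/b)\,dF(y)}.$$
Since $\pi$ has bounded variation, the denominator is $D_0+O(\delta)$ for a constant $D_0>0$.

The function $\chi$ has a Lipschitz derivative, with $|\chi^{(1)}(y)|\leqslant C(1+|y|)^{-2}$ and, almost everywhere, $|\chi^{(2)}(y)|\leqslant C(1+|y|)^{-3}$. So $\chi((\cdot-a)/b)-\chi(\cdot/b_*)$ has total variation $O(\delta)$, and its integral against $dg$ is $O(\delta^2)$. The integral $\int\chi((y-a)/b)\,d\Phi$ is smooth in $(a,b)$ and vanishes at $a=0$, so it equals $\kappa a+O(\delta^2)$ for a constant $\kappa$. Therefore
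$$\mu(F)=\Big(1+\frac{b_*\kappa}{D_0}\Big)a+\frac{b_*}{D_0}\int\chi(y/b_*)\,dF(y)+O(\delta^2).$$
Inserting the expansion of $a$ gives (3). ∎

*Proof of Lemma 2.* (i) The function $g(x)=E\Psi(\max_u[H(u)+x'u])$ is convex and radial. Let $\xi\sim N_d(0,I)$ be independent of $H$, and let $r=|s|/E\|\xi\|$, so that $r^2\leqslant2s^2/d$. Jensen's inequality gives
$$g(sz)\leqslant Eg(r\|\xi\|z)=Eg(r\xi).$$
Put $\lambda=1+Bs^2/d$, so that $\lambda^2\geqslant1+Br^2$. By (7), the increments of $H(u)+r\xi'u$ have no larger variance than those of $\lambda H$. Its pointwise variance is also no larger, because (7) at $q=-1$ gives $BK(1)\geqslant1$. Add an independent centered normal constant to make the pointwise variances equal. By Jensen's inequality this does not decrease the expectation of $\Psi(\max)$. Slepian's inequality now gives (i).

(ii) We use the contraction argument of [21, Chapter 4]. For any continuous $f$,
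$$\begin{aligned}\max_u[f(u)+h(z'u)]+\max_v[f(v)-h(z'v)]&\leqslant\max_{u,v}\big[f(u)+f(v)+s|z'u-z'v|\big]\\&=\max_u[f(u)+sz'u]+\max_v[f(v)-sz'v].\end{aligned}$$
Take $f=H$. The law of $H$ is invariant under $u\mapsto-u$ and $h$ is odd, so the two terms on each side have equal expectations. Apply (i) with $\Psi(y)=y$. ∎

*Proof of Lemma 3.* Let $H_k$ be the spherical harmonic component of $H$ of degree $k$. The components are independent, with covariances $b_kG_k$. By martingale convergence, $H^{[j]}=H_0+\dots+H_j$ tends to $H$ in the uniform norm, almost surely and in mean.

Given $H$, draw an orthogonal matrix $g_j$ whose Haar density at $g$ is proportional to $\exp\{jH^{[j]}(gz)\}$. By invariance, the law of $H^{[j]}\circ g_j$ has density
$$f\longmapsto e^{jf(z)}\Big/\int e^{jf(u)}\,du$$
with respect to the law of $H^{[j]}$, where $du$ is the uniform probability on the sphere. This density is log-concave, so (F1) applies.

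As $j\to\infty$, the conditional law of $g_j$ tends to the uniform law on $\{g:gz=U\}$. Let $g$ have the latter conditional law, and put $\tilde H=H\circ g$. Then $H^{[j]}\circ g_j\to\tilde H$ in law in $C(S^{d-1})$, with uniformly integrable norms. Hence the means converge uniformly, and
$$E\Lambda(\tilde H-E\tilde H)\leqslant E\Lambda(H)\tag{18}$$
for every convex Lipschitz functional $\Lambda$. Log-concavity is preserved by linear images and weak limits, so $M=\tilde H(z)$ is log-concave.

The continuous function $E\tilde H$ is invariant under orthogonal maps fixing $z$, so it has the form $m(z'u)$. Its Gegenbauer coefficients are $\alpha_k=EH_k(U)$, and $\alpha_0=0$. Jensen's inequality gives
$$\bar M-\alpha_k\leqslant E\max(H-H_k)\leqslant\bar M,$$
so $\alpha_k\geqslant0$. By Schoenberg's theorem, the series for $m$ converges uniformly and $\sum_k\alpha_k=m(1)=\bar M$. For $k=1,2$ we have $1-G_k(q)\leqslant4(1-q)$. The Sudakov–Fernique inequality and (7) then give
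$$\bar M+\alpha_k\leqslant E\max(H+H_k)\leqslant(1+12Bb_k)^{1/2}\bar M.$$
Thus $\alpha_1,\alpha_2\leqslant6B^3\tau\sqrt d$.

Finally, $H^*\circ g$ is a copy of $H$ independent of $\tilde H$. Applying (18) conditionally on it gives
$$E\Psi\Big(\max_u[H^t(gu)+h(z'u)-e^{-t}m(z'u)]\Big)\leqslant E\Psi\Big(\max_u[H(u)+h(z'u)]\Big).$$
The point $u=g^{-1}U_t$ has $z'u=Q_t$. Evaluating the left side there yields (8). ∎

*Proof of Lemma 4.* Laplace's formula reads $G_k(q)=E(q+i\sqrt{1-q^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. It implies
$$|G_k(q)|\leqslant\min\{1,\ C(|q|+d^{-1/2})^j\},\qquad j\leqslant\min(k,4).\tag{19}$$
Together with (7) and Lemma 3, this gives
$$|K(q)|+|m(q)|/\sqrt d\leqslant C(|q|+\sqrt\tau)^3.\tag{20}$$
Let $\nu_t$ be the conditional law of $U_t$ given $H$. Two conditionally independent copies of $H^t$ have the joint law of $(H,H^{2t})$. So, for bounded $f$,
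$$E\iint f(u'v)\,d\nu_t(u)\,d\nu_t(v)=Ef(Q_{2t}).\tag{21}$$

*Step 1: $Q_t$ avoids an interval.* Let $q_0\leqslant1/e$ be a small constant, and let $\sqrt\tau\leqslant\epsilon\leqslant\min(1,q_0e^t)$. Put
$$s=\frac{\epsilon\sqrt d}{8B^2},\qquad D=\frac{\epsilon^2\sqrt d}{64B^2},\qquad\lambda=1+\frac{Bs^2}d.$$
Then $s\epsilon=8D$, $\lambda\leqslant2$ and $(\lambda-1)\bar M\leqslant D$. By (20), we can fix $q_0$ so that $e^{-t}|m(q)|\leqslant D$ for $|q|\leqslant2\epsilon$.

Apply (8) and Lemma 2(i) with $h(q)=sq$ and $\Psi(y)=(y-\bar M-4D)_+$. On the event $\{\epsilon\leqslant Q_t\leqslant2\epsilon,\ M_t\geqslant\bar M-2D\}$, the integrand on the left of (8) is at least $D$. Also $\Psi(\lambda M)\leqslant2(|M-\bar M|-D)_+$. Adding the probability that $M_t<\bar M-2D$, and treating $-s$ in the same way, we obtain
$$P(\epsilon\leqslant|Q_t|\leqslant2\epsilon)\leqslant6E\big(|M-\bar M|/D-1\big)_+.$$
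The probability on the left is thus at most $Ce^{-cD^2}$ by Gaussian concentration, and at most $Ce^{-D/\sqrt V}$ by (F2). Summing over dyadic intervals gives, for all $t\geqslant0$ and $\epsilon\geqslant\sqrt\tau$,
$$P(\epsilon\leqslant|Q_t|\leqslant q_0e^t)\leqslant C_1\exp\Big(-c_1\max\big\{\epsilon^4d,\ \epsilon^2\sqrt{d/V}\big\}\Big).\tag{22}$$

*Step 2: $p(t):=P(|Q_t|>q_0)\leqslant Cd^{-2}$ for $t\geqslant\tau$.* Put $t_*=\log(1/q_0)$. For $t\geqslant t_*$ we have $q_0e^t\geqslant1$, and the claim follows from (22).

Otherwise write $t=2^{-J}t_0$ with $t_0\in[t_*,2t_*)$. Then $2^{-J}\geqslant\tau/(2t_*)$ and $J\leqslant C\log d$. Define $t_j=2^{-j}t_0$, $\epsilon_j=q_0^42^{-j/4}$ and
$$\ell_0=c_1\epsilon_0^4d,\qquad\ell_{j+1}=\frac{\ell_j}2\Big(1-\frac{2t_*}{\log(1/\epsilon_j)}\Big).$$
If $\tau_0$ is small, then $\epsilon_j\geqslant\sqrt\tau$ for $j\leqslant J$. Also $0<\ell_j\leqslant c_1\epsilon_j^4d$. Choose $C_2\geqslant C_1$ with $q_0^{-2}(1+C_1+C_2)^{1/2}\leqslant C_2$. We show by induction that $p(t_j)\leqslant C_2e^{-\ell_j}$.

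The case $j=0$ follows from (22). Assume the bound for $j$, and let $k$ be the least even integer with $k\geqslant\ell_j/\log(1/\epsilon_j)$. By (22),
$$EQ_{t_j}^k\leqslant\epsilon_j^k+C_1e^{-\ell_j}+p(t_j)\leqslant(1+C_1+C_2)e^{-\ell_j}.$$
By the Cauchy–Schwarz inequality and (21),
$$EQ_{t_{j+1}}^k=E\Big\langle U^{\otimes k},\int u^{\otimes k}\,d\nu_{t_{j+1}}(u)\Big\rangle\leqslant\big(EQ_{t_j}^k\big)^{1/2}.$$
Since $q_0^{-k}\leqslant q_0^{-2}\exp\{t_*\ell_j/\log(1/\epsilon_j)\}$, Markov's inequality gives $p(t_{j+1})\leqslant C_2e^{-\ell_{j+1}}$.

Now $2t_*/\log(1/\epsilon_j)\leqslant\min\{1/2,\ C/(j+1)\}$. Hence $\ell_J\geqslant c\tau d(\log d)^{-A_0}$ for some $A_0=A_0(B)$. With $A=A_0+3$, we get $\ell_J\geqslant c(\log d)^3$, and the claim follows.

*Step 3: the variance.* For $t\geqslant\tau$, integrating (22) and using Step 2 gives
$$E|Q_t|^3\leqslant C\tau^{3/2}+C(V/d)^{3/4}.$$
For $t<\tau$ we use $K\leqslant B$. Then (F3), (20) and Young's inequality yield
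$$V\leqslant C\tau+C(V/d)^{3/4}\leqslant C\tau+V/2+Cd^{-3}.$$
So $V\leqslant C\tau$. Display (22) with $\epsilon=\sqrt\tau$ now gives
$$P(\sqrt\tau\leqslant|Q_t|\leqslant q_0)\leqslant Ce^{-c\sqrt{\tau d}}\leqslant Cd^{-2}.$$
Combining this with Step 2 proves the lemma. ∎

*Proof of Lemma 5.* Fix $t\geqslant\tau$, and write
$$\sqrt d\,K+e^{-t}m=\sum_{k\geqslant0}\beta_kG_k.$$
The coefficients are nonnegative, with sum at most $2B\sqrt d$. Also $\beta_0\leqslant B\tau^2\sqrt d$ and $\beta_1,\beta_2\leqslant C\tau\sqrt d$.

Let $[q]$ be the point of $[-\sqrt\tau,\sqrt\tau]$ nearest to $q$, and put $h(q)=\beta_1[q]+\beta_3G_3([q])$. Since $G_3(q)=((d+2)q^3-3q)/(d-1)$, the function $h$ is odd, with Lipschitz constant at most $C\tau\sqrt d$. By (19),
$$|\sqrt d\,K(q)+e^{-t}m(q)-h(q)|\leqslant C\tau^2\sqrt d\qquad\text{for }|q|\leqslant\sqrt\tau.$$
The same difference is at most $C\sqrt d$ for all $q$. Lemma 4, then (8) with $\Psi(y)=y$, and then Lemma 2(ii) give
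$$\sqrt d\,EK(Q_t)\leqslant E\big[h(Q_t)-e^{-t}m(Q_t)\big]+C\tau^2\sqrt d\leqslant C_3\tau^2\sqrt d.$$
This is the first assertion.

Let $\mathcal N$ be the nonrandom set of probability measures $\nu$ on the sphere with
$$\iint K(u'v)\,d\nu(u)\,d\nu(v)\leqslant10C_3\tau^2.$$
The double integral is nonnegative, so (21) and Markov's inequality give $P(\nu_\tau\in\mathcal N)\geqslant0.9$.

Since $E[H\mid H^\tau]=e^{-\tau}H^\tau$, we have $E\int H\,d\nu_\tau=EH(U_\tau)=e^{-\tau}\bar M$. Thus $M-\int H\,d\nu_\tau$ is nonnegative with mean at most $B\tau\sqrt d$. Also $\sqrt V\leqslant C\sqrt\tau\leqslant C\tau\sqrt d$. By the inequalities of Markov and Chebyshev, the variable
$$M_*=\sup_{\nu\in\mathcal N}\int H\,d\nu$$
has median at least $\bar M-C\tau\sqrt d$. It is a supremum of centered Gaussian variables with variances at most $10C_3\tau^2$, and $M\geqslant M_*$. Gaussian concentration about the median gives (10). ∎

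*Proof of Lemma 6.* *Step 1: increments.* By spherical symmetry, the halfspaces $\{u'X>y\}$ and $\{v'X>y\}$ differ with probability at most $\arccos(u'v)/\pi\leqslant\|u-v\|/2$. Up to a constant, $\psi$ is a mixture of indicators of half-lines with respect to a finite signed measure. Hence $E(\psi(u'X)-\psi(v'X))^2\leqslant C\|u-v\|$. Since $1-q^k\geqslant(1-q)/2$ for odd $k$,
$$\tfrac12\Gamma(1)(1-u'v)\leqslant\Gamma(1)-\Gamma(u'v)\leqslant C\|u-v\|.\tag{23}$$
Dudley's bound and Gaussian concentration now give
$$E\|R\|_\infty^2\leqslant Cd,\qquad E\omega_R(\delta)^2\leqslant Cd\,\delta\log(e/\delta),\quad0<\delta\leqslant1.\tag{24}$$

*Step 2: subspheres.* For $|a|\leqslant\sqrt\tau$, define
$$R_{z,a}(v)=R\big(az+\sqrt{1-a^2}\,v\big)$$
on the unit sphere of $z^\perp$. Its covariance function is $\Gamma(a^2+(1-a^2)q)=\sum_j\kappa_jq^j$. Here $\kappa_j\geqslant0$, $\sum_j\kappa_j=\Gamma(1)$, and $\kappa_j\leqslant C\tau^{3-j}$ for $j\leqslant2$.

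On this sphere, the coefficient of $G_k$ in $q^j$ is $n_kE[\zeta^jG_k(\zeta)]$. Here $\zeta$ is a coordinate of a uniform point, and $n_k\leqslant d^k$ is the dimension of the harmonics of degree $k$. The coefficient vanishes unless $j-k$ is even. For $j\geqslant3$ it is therefore $O(d^{-2})$ when $k=0$ and $O(d^{-1})$ when $k=1,2$, uniformly in $j$. It follows that
$$b_0\leqslant C(\tau^3+\tau/d+d^{-2}),\qquad b_1,b_2\leqslant C(\tau+1/d).$$
With (23) and (24), this shows that $R_{z,a}$ satisfies Assumption A3 in dimension $d-1$, with $B$ not depending on $d$, $a$ or $\tau$. The same computation applies to $R$ itself. After increasing $A$ by one, Lemmas 3–5 apply to all these fields.

Put $\bar M_a=E\max R_{z,a}$. As $\Gamma$ is increasing, the Sudakov–Fernique inequality gives $\bar M_a\leqslant\bar M_0$.

*Step 3: $E\max R\leqslant\bar M_0+C\tau\sqrt{d\log(1/\tau)}$.* By invariance, the maximizer $U$ of $R$ is uniform and independent of $\max R$. Also $P(|z'U|\leqslant\sqrt\tau)\geqslant1-1/(\tau d)\geqslant1/2$. Take a grid of mesh at most $\tau^2$ in $[-\sqrt\tau,\sqrt\tau]$, with at most $d^2$ points. Conditioning on $|z'U|\leqslant\sqrt\tau$ gives
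$$E\max R\leqslant\bar M_0+2E\max_{a\in\text{grid}}\big(\max R_{z,a}-\bar M_a\big)_++2E\omega_R(\tau^2).$$
By Lemmas 3 and 4 and (F2), the middle term is at most $C\sqrt\tau\log d\leqslant C\tau\sqrt d$. The last term is bounded by (24).

*Step 4: $\bar M_{\sqrt\tau}\geqslant\bar M_0-C\tau\sqrt d$.* A direct comparison of increments can fail at nearly antipodal pairs, so we interpolate. Let $R^*$ be an independent copy of $R$, and put
$$Y_s=\sqrt s\,R_{z,\sqrt\tau}+\sqrt{(1-s)(1-C_4\tau)}\,R^*_{z,0},\qquad0\leqslant s\leqslant1.$$
The constant $C_4\geqslant1$ is chosen below, and $\tau_0$ is then reduced so that $C_4\tau\leqslant1/2$. By (23) and comparison with a linear field, $E\max Y_s\geqslant c_2\sqrt d$, where $c_2>0$ does not depend on $C_4$. By (24), fix a constant $\delta\in(0,1/2)$ with $E\omega_R(2\delta)\leqslant c_2\sqrt d/4$. We also require $2\sqrt{\tau_0}\leqslant\delta$.

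Let $\mathcal T$ be a $d^{-3}$-net of the unit sphere of $z^\perp$, with $\log|\mathcal T|\leqslant Cd\log d$. Put $\beta=d^2$, and let $p_u$ be the probability weights on $\mathcal T$ proportional to $e^{\beta Y_s(u)}$. Gaussian integration by parts, as in [24], gives
$$\frac d{ds}E\,\frac1\beta\log\sum_{u\in\mathcal T}e^{\beta Y_s(u)}=\frac\beta2E\sum_{u,v\in\mathcal T}p_up_vD(u'v),$$
where
$$D(q)=C_4\tau\big(\Gamma(1)-\Gamma(q)\big)-\big[\Gamma(q+\tau(1-q))-\Gamma(q)\big].$$

For $q\geqslant0$, convexity of $\Gamma$ on $[0,1]$ gives $D(q)\geqslant0$. For $-1+\delta^2/2\leqslant q<0$, the bracket is at most $2\tau$ times the maximum of $\Gamma^{(1)}$ on $[-1+\delta^2/2,1/2]$, while $\Gamma(1)-\Gamma(q)\geqslant\Gamma(1)$. Choose $C_4$ so that $D\geqslant0$ on this interval too.

The remaining pairs have $\|u+v\|\leqslant\delta$ and $D\geqslant-2\Gamma(1)$. Since $R$ and $R^*$ are odd, these pairs satisfy
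$$Y_s(u)+Y_s(v)\leqslant\omega_R(2\delta)+\omega_{R^*}(2\delta).$$
Outside an event of probability $Ce^{-cd}$, the right side is at most $c_2\sqrt d$ and $\max_{\mathcal T}Y_s\geqslant3c_2\sqrt d/4$. In that case one member of each such pair lies at least $c_2\sqrt d/4$ below the maximum. The total weight of these pairs is then at most $2|\mathcal T|e^{-\beta c_2\sqrt d/4}$.

The derivative is therefore at least $-Cd^2e^{-cd}$. Passing to the net and smoothing the maximum cost $O(\log d/d)$ in expectation. Integration over $s$ gives
$$\bar M_{\sqrt\tau}\geqslant\sqrt{1-C_4\tau}\,\bar M_0-C\log d/d,$$
which proves Step 4.

*Step 5: conclusion.* By (10) and a union bound, with probability at least $1-e^{-y^2}$,
$$\min_{z\in\mathcal S}\max R_{z,\sqrt\tau}\geqslant\bar M_{\sqrt\tau}-C\tau\big(\sqrt d+\sqrt{\log|\mathcal S|}+y\big).$$
Every unit vector $u$ with $u'z=\sqrt\tau$ is within $\tau^2$ of a point of $\mathcal S_z$. Hence
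$$0\leqslant\Delta(R)\leqslant\max R-\min_{z\in\mathcal S}\max R_{z,\sqrt\tau}+\omega_R(\tau^2).$$
The lemma follows from Steps 3 and 4, Display (24), the bound $\mathrm{Var}(\max R)\leqslant C\tau\leqslant C\tau^2d$, and $\log|\mathcal S|\leqslant Cd\log(1/\tau)$. ∎

*Proof of Theorem 1.* The equality in (13) follows from independence in (6). Every minimizer $x$ in (6) satisfies $\max_u(u'x+R(u))\leqslant\max R$. By (12),
$$\|x\|\leqslant4\tau^{-1/2}\big(\Delta(R)+\omega_R(\tau^2)\big).$$
For large $d$, Lemma 6 with $\tau=(\log d)^A/d$ gives $E\|W_d\|^2\leqslant C(\log d)^{A+1}$. The finitely many remaining $d$ are covered by $\|W_d\|\leqslant2\|R\|_\infty$. Renaming $A$ gives the upper bound in (13).

Write $R(u)=\eta'u+R^\perp(u)$, where $\eta'u$ is the harmonic component of degree one. Then $\eta\sim N_d(0,b_1I)$ is independent of $R^\perp$. With $\zeta$ a coordinate of a uniform point of $S^{d-1}$,
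$$b_1=dE[\zeta\Gamma(\zeta)]\geqslant d\gamma_3E\zeta^4=\frac{3\gamma_3}{d+2}.$$
Moreover $W_d=-\eta+W^\perp$, where $W^\perp$ is a function of $R^\perp$. Hence $E\|W_d\|^2\geqslant db_1$, which is the lower bound in (13).

Let $\Theta$ be uniform on the sphere and independent of $\xi$. The chi-square divergence of the law of $\xi+r\Theta$ from that of $\xi$ is
$$Ee^{r^2\zeta}-1\leqslant e^{r^4/(2d)}-1.$$
Their total variation distance is thus at most $\min(1,r^2/\sqrt d)$. So for every spherically distributed $W$ independent of $\xi$,
$$d_{\rm TV}(\xi+W,\xi)\leqslant E\min\big(1,\|W\|^2/\sqrt d\big).\tag{25}$$
This and (13) give (14).

Finally, suppose $\gamma_3>0$. Anderson's inequality, applied to $L_d=(\sqrt{\gamma_1}\xi-\eta)+W^\perp$, gives
$$P(\|L_d\|^2\leqslant\gamma_1d)\leqslant P\Big(\chi_d^2\leqslant\frac{\gamma_1d}{\gamma_1+b_1}\Big)\leqslant P(\chi_d^2\leqslant d-c)$$
for some $c\in(0,1]$ not depending on $d$. The $\chi_d^2$ density on $[d-1,d]$ is at least a constant times $d^{-1/2}$. Comparison with $P(\chi_d^2\leqslant d)$ gives the last assertion. ∎

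*Proof of Theorem 2.* Take $\theta=0$ and $\Sigma=I$. For the halfspace median let $\psi=\mathrm{sign}/(2\varphi(0))$. Applying (3) to $F=\Phi(\cdot-t)$ and letting $t\to0$ shows that $EN_1\psi(N_1)=1$. So Assumption A2 holds with $\rho=1$ and $\gamma_1=1$. From the original sample define
$$Z_n(u)=n^{-1/2}\sum_{i=1}^n\psi(u'X_i),\qquad R_n(u)=\sqrt n\,u'\bar X_n-Z_n(u).$$
Then $R_n$ has covariance $\Gamma(u'v)$. Below, $F_{nu}$ and $T_n$ refer to the possibly contaminated sample, and $\widehat W=\sqrt n(T_n-\bar X_n)$.

*Step 1: linearization.* Contamination changes the empirical mass of any set by at most $\tau\sqrt{d/n}$. By (F4), the bounded differences inequality and the chi-square tail bound, there is an event $\mathcal E$ of probability at least $1-e^{-d}$ on which
$$\|\bar X_n\|\leqslant\delta,\qquad\sup_u\|F_{nu}-\Phi\|_\infty\leqslant\delta,\qquad\delta:=C\sqrt{d/n}\leqslant C\tau^2.$$
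Let $P_n$ be the empirical measure of the original sample. Let $\Omega$ be the largest increment of $\sqrt n(P_n-P)$ between two halfspaces whose symmetric difference has probability at most $\max(\delta,\tau^2)$. Put $r_n=\Omega+\tau\sqrt d$. By (F4), applied to differences of halfspaces,
$$Er_n\leqslant C\tau\sqrt{d\log(1/\tau)}.$$
We work on $\mathcal E$ for the rest of this step. Note that $\sqrt n\,\delta^2\leqslant Cr_n$. The representation of $\psi$ in Step 1 of the proof of Lemma 6 gives $\omega_{R_n}(\tau^2)\leqslant Cr_n$.

For projection depth, (3) gives $\sup_u|\sqrt n\,\mu(F_{nu})-Z_n(u)|\leqslant Cr_n$. Put $\Lambda(x)=\sup_u(u'x-\mu(F_{nu}))$, which is nonnegative by oddness in $u$. By (3), $\sigma(\Phi)$ times the outlyingness of $x$ lies between $(1-C\delta)\Lambda(x)$ and $(1+C\delta)\Lambda(x)$. Since $\Lambda(\bar X_n)\leqslant C\delta$, it follows that
$$\Lambda(T_n)\leqslant\Lambda(\bar X_n)+C\delta^2.$$

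For halfspace depth, comparison with the origin gives $\Phi(-\|T_n\|)\geqslant1/2-2\delta$, so $\|T_n\|\leqslant C\delta$. Uniformly over $u$ and over $\|x\|\leqslant C\delta$,
$$\sqrt n\big(F_{nu}((u'x)-)-\tfrac12\big)=\varphi(0)\big(\sqrt n\,u'x-Z_n(u)\big)+O(r_n).$$
The supremum of the left side over $u$ is $\sqrt n$ times the amount by which the depth of $x$ falls short of $1/2$. It is no larger at $T_n$ than at $\bar X_n$.

In both cases, $\sup_u(u'\widehat W+R_n(u))\leqslant\sup R_n+Cr_n$. Display (12) then gives
$$\sqrt\tau\,\|\widehat W\|\leqslant4\Delta(R_n)+Cr_n\qquad\text{on }\mathcal E.\tag{26}$$

*Step 2: replacement of $R_n$ by $R$.* We use Lindeberg's method with smoothed maxima, as in [26]. Define
$$\Xi(f)=-\log\sum_{z\in\mathcal S}\Big(\sum_{u\in\mathcal S_z}e^{f(u)}\Big)^{-1}.$$
Then $\Xi(\beta f)/\beta$ is within $\log|\mathcal S|/\beta$ of $\min_z\max_{\mathcal S_z}f$.

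Fix $f$. Let $Y$ be either $(u'X_1-\psi(u'X_1))_{u\in\mathcal S}$ or $(R(u))_{u\in\mathcal S}$. In both cases $Ee^{p|Y_u|}\leqslant C_p$ for every $p>0$. For certain probability weights $\pi_z$ and $p_{zu}$ determined by $f$,
$$\Xi(f+sY)-\Xi(f)=-\log b(s),\qquad b(s)=\sum_z\frac{\pi_z}{a_z(s)},\qquad a_z(s)=\sum_up_{zu}e^{sY_u}.$$
Jensen's inequality gives $1/a_z(s)\leqslant a_z(-s)$ and $1/b(s)\leqslant\sum_z\pi_za_z(s)$. By the inequalities of Minkowski and Hölder, each moment of $a_z$, $1/a_z$, $b$, $1/b$ and their first four derivatives is bounded for $|s|\leqslant1$. The bounds do not depend on $f$ or $\mathcal S$. Hence $E|(\log b)^{(4)}(s)|\leqslant C$.

The two choices of $Y$ are symmetric and have the same covariance, so their first three moments agree. Replace the $n$ summands of $R_n$, one at a time, by independent copies of $R$. Taylor's formula shows that
$$|E\Xi(\beta R_n)-E\Xi(\beta R)|\leqslant Cn(\beta/\sqrt n)^4\qquad\text{for }\beta\leqslant\sqrt n.$$
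The same argument, with every $\mathcal S_z$ replaced by $\mathcal S$, handles $\max_{\mathcal S}$. Take $\beta=\sqrt d/\tau$ and recall that $d/n\leqslant\tau^4$. By Lemma 6,
$$E\Delta(R_n)\leqslant E\Delta(R)+C\frac{\log|\mathcal S|}\beta+C\frac{\beta^3}n\leqslant C\tau\sqrt d\,\log(1/\tau).$$

*Step 3: conclusion.* Since $\Delta(R_n)\geqslant0$, Display (26) gives
$$E\big[\|\widehat W\|;\mathcal E\big]\leqslant C\sqrt{\tau d}\,\log(1/\tau).$$
Markov's inequality proves (15), with or without contamination.

Without contamination, translation equivariance makes $\widehat W$ a function of the residuals $X_i-\bar X_n$, so it is independent of $\bar X_n$. Orthogonal equivariance makes it spherically distributed. By (25) and the inequality $\min(1,x^2)\leqslant x$ for $x\geqslant0$,
$$d_{\rm TV}(T_n,\bar X_n)\leqslant e^{-d}+d^{-1/4}E\big[\|\widehat W\|;\mathcal E\big].$$
This yields (16). ∎
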